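# When is a sparse principal component reproducible by chance? Universal bounds on subsample alignment with application to multi-cellular programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-cellular programs are estimated as sparse principal components, and an estimate is trusted when it recurs across subsamples of the subjects. Because the subsamples overlap, such agreement could be caused by shared noise. We determine when this can happen for independent Gaussian genes with arbitrary covariances across cell types. The result covers every estimator that uses the sample covariance matrix and ignores the labels and signs of genes, with no assumption on sparsity, continuity or running time. All such estimators have vanishing alignment if and only if no single gene can be recognized from unlabelled data. For $G$ identically distributed genes and half-samples of $n\ge G$ subjects, the largest possible mean squared alignment is $G^{-1/3+o(1)}$. We also obtain a stopping rule for the number of programs, and a sharp bound relating alignment to the loading mass on null genes.

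## 1. Introduction

Single-cell studies now measure thousands of genes in several cell types from each of a few hundred subjects. One aim is to find multi-cellular programs (MCPs), in which genes vary together across cell types. There is rarely a ground truth against which to check an estimated program, so much of the evidence for it comes from refitting on subsamples.

Xu, Lei and Roeder (2026) estimate MCPs by sparse group principal component analysis (SGPCA). They choose its thresholds and the number of programs from an *alignment score*, the average absolute inner product between estimates from random half-samples. Their theory concerns thresholds fixed in advance, while the score is supported by simulation and a heuristic argument.

The difficulty is that two random half-samples share about half of their subjects. Even on pure noise, the usual variance decomposition only bounds the mean squared inner product by about $1/2$. Simple estimators do attain a constant alignment on noise (Section 4). Moreover, thresholded power iteration is a discontinuous function of the data, and perturbation arguments do not describe it in the absence of a spike.

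In this paper, we bound the alignment of a whole class of estimators at once. First, for independent genes, we show that chance agreement is possible exactly when some individual gene is recognizable. Second, for identically distributed genes and $n\ge G$, we find the sharp exponent. It is attained by selecting the gene of largest variance. Third, we deduce guarantees for testing, for stopping, and for false loadings in the presence of signal.

### 1.1 Other Related Works

Stability selection bounds the number of falsely selected variables (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013). These bounds are informative when few variables are selected, whereas our estimators may be dense. Ben-David, von Luxburg and Pál (2006) observed that symmetry makes clusterings of independent samples unstable. Chandak and Yun (2026) analyze the alignment of ordinary PCA on disjoint halves, where there is no shared noise.

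Sensitivity to partial resampling is known for particular objects, including spin glass states (Chatterjee, 2009) and leading eigenvectors (Bordenave, Lugosi and Zhivotovskiy, 2020). Our criterion is closer in spirit to Kahn, Kalai and Linial (1988) and Benjamini, Kalai and Schramm (1999), who connect influences with low-degree Fourier weight. Chen, Kim and Sen (2024) use parity constraints on Hermite coefficients to prove disorder chaos.

Bounding matrix polynomials through flattenings of their coefficients goes back to Haagerup and Pisier (1993); see Bandeira et al. (2024). We need exact constants at growing degree. We obtain them by combining the stochastic calculus approach to hypercontractivity (Neveu, 1976) with a trace inequality of the kind used by Mackey et al. (2014). Ben-Aroya, Regev and de Wolf (2008) prove a related matrix inequality without flattenings. Controlling a singular value through its multiplicity is the device of Sarnak and Xue (1991).

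### 1.2 Notation and Organization

We write $[n]=\{1,\dots,n\}$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The norm $\|M\|_3$ is the $\ell_3$ norm of the singular values of $M$. The letter $C$ denotes universal constants.

Section 2 defines the estimators and the score. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. Proofs are in Appendices A–C.

## 2. Methodology

The $p$ coordinates are partitioned into genes $I_1,\dots,I_G$, whose sizes $p_g$ may differ. The coordinates within a gene are its cell types. We observe $n$ independent subjects and use subsamples of size $h=\lfloor\rho n\rfloor\ge2$, where $0<\rho<1$.

### 2.1 Label-blind estimators

An estimator maps $X\in\mathbb R^{h\times p}$ to a possibly random vector $\hat v$ with $\|\hat v\|\le1$. Put $f(X)=\mathbb E[\hat v\hat v^\top\mid X]$. Let $\Gamma$ be the group generated by changing the sign of one gene and exchanging two genes of equal size.

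**Condition 2.1.** The estimator is *label-blind*, meaning that

a. $f(OX)=f(X)$ for every orthogonal $h\times h$ matrix $O$;

b. $f(X\gamma^\top)=\gamma f(X)\gamma^\top$ for every $\gamma\in\Gamma$.

Part (a) says that $f$ depends only on $\hat\Sigma=X^\top X/h$. With ties broken symmetrically, the condition covers PCA, diagonal and covariance thresholding, semidefinite relaxations and exhaustive search. It covers SGPCA with any thresholds and any number of iterations, provided its diagonal thresholding initialization is recomputed on each subsample. An empty selection returns zero.

### 2.2 The alignment score

Draw $B\ge2$ independent uniform $h$-subsets of the subjects. Run the estimator on each, with independent internal randomness, to obtain $\hat v_1,\dots,\hat v_B$. Define

$$
\texttt{align}=\binom B2^{-1}\sum_{b<b'}|\hat v_b^\top\hat v_{b'}|,
\qquad
\mathcal A(\hat v)=\mathbb E(\hat v_1^\top\hat v_2)^2 .
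$$

By Jensen's inequality and $|\hat v_b^\top\hat v_{b'}|\le1$,

$$
\mathbb E\,\texttt{align}^2\le\mathcal A(\hat v)\le\mathbb E\,\texttt{align}. \tag{2.1}
$$

Thus the score tends to zero in probability exactly when $\mathcal A(\hat v)\to0$.

## 3. Statistical Property

**Formal Setup.** We first consider data in which no program links different genes.

**Condition 3.1.** The rows are i.i.d. $N(0,\Sigma)$ with $\Sigma=\operatorname{diag}(\Omega_1,\dots,\Omega_G)$, where the $\Omega_g$ are arbitrary positive definite $p_g\times p_g$ matrices.

**Key Quantities.** A *pointer* is a measurable map $\pi:\mathbb R^{h\times p}\to[0,1]^G$ with $\sum_g\pi_g\le1$, such that permuting genes of equal size permutes $\pi$ in the same way. It is a randomized rule for picking a gene without reading its label. Define

$$
\iota_g=\sup_\pi\mathbb E\,\pi_g(X),\qquad \iota=\max_g\iota_g .
$$

If all genes have the same distribution, then $\iota=1/G$. We also put

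$$
r_h=h^{-1/3}\log h,\qquad \kappa=\min\{1,\log_2(1/\rho)\}.
$$

In particular, $\kappa=1$ for half-samples.

### 3.1 Main Results

Suprema over $\hat v$ range over all label-blind estimators.

**Theorem 3.1.** Under Condition 3.1,

$$
\iota^2\ \le\ \sup_{\hat v}\mathcal A(\hat v)\ \le\ \big\{(6\iota)^{1/4}+Cr_h\big\}^{\kappa}.
$$

Hence, for fixed $\rho$ and $n\to\infty$, the alignment of every sequence of label-blind estimators tends to zero in probability if and only if $\iota\to0$.

**Theorem 3.2.** Assume Condition 3.1.

(a) If every pair $(p_g,\Omega_g)$ is shared by at least $m$ genes, then

$$
\sup_{\hat v}\mathcal A(\hat v)\le\big\{C(m^{-1/3}+r_h)\big\}^{\kappa}.
$$

(b) Suppose all genes have the same distribution, $\rho=1/2$, $G\to\infty$ and $\log G=o(n)$. Consider the estimator that selects, among the first coordinates of the genes, the one with largest sample variance. It has $\mathcal A(\hat v)\ge G^{-1/3-o(1)}$. Consequently, if $n\ge G$,

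$$
\sup_{\hat v}\mathcal A(\hat v)=G^{-1/3+o(1)}.
$$

**Interpretation of the bounds.** To reproduce a direction on independent genes, an estimator needs an individual gene that it can find again. Shared noise alone does not suffice, even if the subsamples have 99% of their subjects in common. The recognizable gene need not carry any of the estimated loadings, as Example 2 shows. The upper bounds require no relation between $n$, $G$ and the gene sizes.

Recognizability can be removed by *whitening*: within each subsample, apply Gram–Schmidt to the columns of each gene before running the estimator.

**Corollary 3.1.** Let $\rho\le1/2$ and let all genes have size $T\le h$. Let $\texttt{align}^*$ be the largest score among $K$ label-blind estimators, such as SGPCA on a grid of thresholds. Put $\epsilon=C(G^{-1/3}+r_h)$ and let $t>0$.

(a) With whitening, $\mathbb P(\texttt{align}^*\ge t)\le K\epsilon/t^2$ for every model satisfying Condition 3.1.

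(b) With or without whitening, if the rows are i.i.d. $N(0,I+\Delta)$ with $\|\Delta\|\le1/2$, then

$$
\mathbb P(\texttt{align}^*\ge t)\le \exp(n\|\Delta\|_F^2/3)\,\sqrt{K\epsilon}/t .
$$

**Remark 3.1 (Number of programs).** Let $\Sigma=I+\sum_{j\le\bar J}\lambda_j^2v_jv_j^\top$. After accepting $j$ components, let $\Pi$ project onto the first $j$ components estimated from an independent pilot sample. Replace each row $x$ by $(I-\Pi)x+\Pi z$, with fresh $z\sim N(0,I)$. Accept another component if $\texttt{align}^*\ge t$, for a fixed $t\in(0,1)$.

Given the pilot, the new covariance is $I+\Delta$ with

$$
\|\Delta\|_F\le\delta:=\sum_{l\le\bar J}\lambda_l^2\|(I-\Pi)v_l\|^2 .
$$

If $n\delta^2=O_P(1)$ at $j=\bar J$ and $K\epsilon\to0$, part (b) shows that the probability of accepting more than $\bar J$ components vanishes. At an earlier step, any candidate that is consistent on subsamples has alignment tending to one, so the procedure continues.

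The last result allows arbitrary signal.

**Theorem 3.3.** Let the rows be i.i.d. centered Gaussian. Let $\mathcal N$ be a nonempty set of null genes, each independent of all other genes, and put $\iota_0=\max_{g\in\mathcal N}\iota_g$. For a label-blind estimator, let $\nu$ be the squared norm of $\hat v$ on $\mathcal N$, and let $s$ be its squared norm elsewhere. Then

$$
\mathcal A(\hat v)\le\mathbb E(s+\rho\nu)^2+C(\iota_0^{1/4}+h^{-1/3}).
$$

**Remark 3.2 (False loadings).** Since $s\le1-\nu$, convexity gives $(s+\rho\nu)^2\le1-(1-\rho^2)\nu$. For half-samples with $n\to\infty$ and $\iota_0\to0$, it follows that

$$
\mathbb E\nu\le\tfrac43\{1-\mathcal A(\hat v)\}+o(1).
$$

Alignment near one therefore forces a small loading mass on null genes.

## 4. Examples

In these examples every gene has size one, $\rho$ is fixed, and $n\to\infty$. The two subsamples are denoted by $\mathcal H_1$ and $\mathcal H_2$.

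*Example 1 (unequal variances).* Let $\Omega_g=1+g/G$, so that no two genes are exchangeable. By Pinsker's inequality, exchanging $g$ and $g'$ changes the law of $X$ by at most $\sqrt h|g-g'|/(2G)$ in total variation. This also bounds $\mathbb E\pi_g-\mathbb E\pi_{g'}$ for any pointer. Averaging over $M$ consecutive genes that include $g$ gives

$$
\iota\le \frac1M+\frac{\sqrt hM}{2G}.
$$

Thus every label-blind estimator has vanishing alignment once $G/\sqrt n\to\infty$.

*Example 2 (one recognizable gene).* Let $\Sigma=I+e_1e_1^\top$, with $G\to\infty$ and $\log G=o(n)$. The gene $\hat g$ of largest sample variance equals $1$ with probability tending to one. Let $w$ be column $\hat g$ of $\hat\Sigma$, with its diagonal entry set to zero, normalized to unit length. For fixed $s\in[0,1]$, the estimator $\hat v=\sqrt s\,e_{\hat g}+\sqrt{1-s}\,w$ is label-blind.

Condition on the first data column $\xi$. The off-diagonal entries of the first covariance column on the two subsamples are then i.i.d. centered Gaussian pairs, with correlation

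$$
\frac{\|\xi_{\mathcal H_1\cap\mathcal H_2}\|^2}{\|\xi_{\mathcal H_1}\|\,\|\xi_{\mathcal H_2}\|}\to\rho .
$$

Hence $\hat v_1^\top\hat v_2\to s+\rho(1-s)$ in probability. The leading term in Theorem 3.3 is therefore attained for every $s$.

*Example 3 (a shared starting point).* Let $\Sigma=I$ and $G/n\to\infty$. Take one power step from a fixed unit vector $a$, so that $\hat v\propto\hat\Sigma a$. The component orthogonal to $a$ dominates, and the preceding calculation gives alignment tending to $\rho$. Condition 2.1(b) thus cannot be dropped, and a starting vector should not be reused across subsamples.

*Example 4 (an extreme subject).* Let $\Sigma=I$ and return the longest row of $X$, normalized. Both subsamples return the same row with probability $\mathbb E(|\mathcal H_1\cap\mathcal H_2|/|\mathcal H_1\cup\mathcal H_2|)\to\rho/(2-\rho)$. Condition 2.1(a) thus cannot be dropped either.

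## 5. Discussion

For independent Gaussian genes, overlap between subsamples cannot by itself make a label-blind component reproducible. After whitening, a nonvanishing alignment is evidence of dependence between genes, however the component was computed.

The results have three limitations. First, we do not know the best power of $n$ when $G\gg n$, and our bounds are too crude to supply critical values for a few hundred subjects. Second, the proof uses rotation invariance across subjects, so it does not cover general sub-Gaussian noise. Third, alignment does not control missed signal. An estimator that always returns the strongest coordinate of a program is perfectly aligned, however much of the program it omits.

## Appendix A: A Matrix Hypercontractive Inequality

Let $Z=(Z_e)$ be a finite standard Gaussian array. For a sequence $\mathbf e=(e_1,\dots,e_k)$, put $\mathrm{He}_{\mathbf e}=\prod_e\mathrm{He}_{\alpha_e}(Z_e)$. Here $\alpha_e$ counts the occurrences of $e$, and $\mathrm{He}_\alpha$ is the monic Hermite polynomial.

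A square-integrable matrix function $F(Z)$ has coefficients $A_k(i,j;\mathbf e)=\mathbb E[F_{ij}\mathrm{He}_{\mathbf e}]$. They are symmetric in the $k$ *slots* of $\mathbf e$, and

$$
F=\sum_k\frac1{k!}\sum_{\mathbf e}A_k(\cdot,\cdot;\mathbf e)\mathrm{He}_{\mathbf e},
\qquad
\mathbb E\|F\|_F^2=\sum_k\frac{\|A_k\|_F^2}{k!}.
$$

For a polynomial, $A_k=\mathbb E\nabla^kF$. For $R\subseteq[k]$, the *flattening* $A_k^R$ is the matrix with row index $(i,(e_u)_{u\in R})$ and column index $(j,(e_u)_{u\notin R})$. Write $\|F\|_{L^3}=(\mathbb E\|F\|_3^3)^{1/3}$.

**Lemma A.1.** Every polynomial $F$ with values in rectangular matrices satisfies

$$
\|F\|_{L^3}^2\le\sum_k\frac1{k!}\sum_{R\subseteq[k]}\|A_k^R\|_3^2 .
$$

*Proof.* For a matrix $Y$, put $\tilde Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$. With $\psi(x)=|x|^3$, we have $\Psi(Y):=\|Y\|_3^3=\frac12\operatorname{tr}\psi(\tilde Y)$. In an eigenbasis of $\tilde Y$, with eigenvalues $\lambda_a$,

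$$
\nabla^2\Psi(Y)[V,V]=\frac12\sum_{a,b}\tilde V_{ab}^2\int_0^1\psi''(x\lambda_a+(1-x)\lambda_b)\,dx .
$$

This identity follows by expansion for polynomial $\psi$. Approximation in $C^2$ on compact intervals extends it to our $\psi$ and shows that $\Psi$ is $C^2$.

The integral is at most $3(|\lambda_a|+|\lambda_b|)$. Therefore

$$
\nabla^2\Psi(Y)[V,V]\le3\operatorname{tr}(|\tilde Y|\tilde V^2)
=3\operatorname{tr}\{(YY^\top)^{1/2}VV^\top\}+3\operatorname{tr}\{(Y^\top Y)^{1/2}V^\top V\}.
$$

For a family $V=(V_e)$, let $\operatorname{row}V$ and $\operatorname{col}V$ be its horizontal and vertical concatenations. The trace Hölder inequality gives

$$
\sum_e\nabla^2\Psi(Y)[V_e,V_e]\le3\|Y\|_3\big(\|\operatorname{row}V\|_3^2+\|\operatorname{col}V\|_3^2\big). \tag{A.1}
$$

Let $Z(t)$ be standard Brownian motion with $Z(1)=Z$, and write $F_t=\mathbb E[F(Z)\mid Z(t)]$. Then $dF_t=\sum_e(\partial_eF)_t\,dZ_e(t)$, and all moments are finite. Set $y(t)=\mathbb E\Psi(F_t)$. Itô's formula, (A.1) and Hölder's inequality yield

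$$
y'(t)\le\tfrac32\,y(t)^{1/3}\,b(t),
\qquad
b(t)=\|(\operatorname{row}\nabla F)_t\|_{L^3}^2+\|(\operatorname{col}\nabla F)_t\|_{L^3}^2 .
$$

Integrating the derivative of $(y+\eta)^{2/3}$ and letting $\eta\downarrow0$, we obtain

$$
\|F_t\|_{L^3}^2\le\|\mathbb EF\|_3^2+\int_0^tb(x)\,dx .
$$

The order-$k$ flattenings of $\operatorname{row}\nabla F$ and $\operatorname{col}\nabla F$ together are exactly the order-$(k+1)$ flattenings of $F$. Induction on the degree now gives

$$
\|F_t\|_{L^3}^2\le\sum_k\frac{t^k}{k!}\sum_{R\subseteq[k]}\|A_k^R\|_3^2 .
$$

Take $t=1$. ∎

## Appendix B: Subsampling a Function of the Covariance

In this appendix, $Z\in\mathbb R^{h\times p}$ is standard Gaussian. The function $\phi(Z)$ takes positive semidefinite values of trace at most one and satisfies $\phi(OZ)=\phi(Z)$ for orthogonal $O$.

Let $A_k$ be its coefficients. A slot now holds a pair $e_u=(s_u,c_u)$, consisting of a subject and a coordinate. Let $\mu$ give mass $A_k(i,j;\mathbf e)^2/k!$ to the index $(i,j,\mathbf e)$. Its total mass is at most one. Let $N$ be the number of distinct subjects in $\mathbf e$. Changing the sign of a row leaves $\phi$ unchanged, so every subject occurs an even number of times on the support of $\mu$.

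**Lemma B.1.** Let $\phi_1,\phi_2$ be the values of $\phi$ on two independently drawn $h$-subsamples of an $n\times p$ standard Gaussian matrix. Then

$$
\|\mathbb E\phi\|_F^2\le\mathbb E\langle\phi_1,\phi_2\rangle\le\int\rho^N\,d\mu\le\Big(\int2^{-N}\,d\mu\Big)^\kappa .
$$

The same holds for any submatrix of $\phi$, with its own measure $\mu$.

*Proof.* Fix the subsamples $\mathcal H_1,\mathcal H_2$. The Hermite terms common to $\phi_1$ and $\phi_2$ are those supported on $\mathcal H_1\cap\mathcal H_2$. Their coefficients agree because $\phi$ is invariant under row permutations. The conditional inner product is therefore the total mass of these terms, which include the constant term.

A given set of $N$ subjects lies in $\mathcal H_2$ with probability at most $\rho^N$. This proves the second inequality. The third follows from $\rho^N\le(2^{-N})^\kappa$ and Hölder's inequality. ∎

Call $\mathbf e$ *paired* if each subject in it occurs exactly twice. Let $u_d$ be the mass of paired sequences of length $2d$, including the empty sequence when $d=0$. Put

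$$
S_D=\sum_{d=0}^D2^{-d}u_d .
$$

**Lemma B.2.** For any three distinct slots, the mass of sequences having the same subject in all three is at most $9/h$. Consequently, for every integer $D\ge0$,

$$
\int2^{-N}\,d\mu\le S_D+2^{-D}+12D^3/h .
$$

*Proof.* Let $\xi$ be uniform on the unit sphere of $\mathbb R^h$. For a symmetric tensor $Q$ of order three, the Gaussian moment formula gives

$$
\mathbb E\langle Q,\xi^{\otimes3}\rangle^2
=\frac{6\|Q\|_F^2+9\sum_a(\sum_bQ_{abb})^2}{h(h+2)(h+4)}
\le\frac9{h^2}\|Q\|_F^2 .
$$

The bound extends to all $Q$ by symmetrization.

Contract the three chosen subject indices of $A_k$ with a unit vector. By orthogonal invariance, the norm of the result does not depend on that vector. Averaging shows that its square is at most $9\|A_k\|_F^2/h^2$. Apply this to each of the $h$ basis vectors, divide by $k!$, and sum over $k$. This proves the first claim.

Now discard sequences in which a subject occurs at least three times among the first $\min(k,2D)$ slots. Their mass is at most $9\binom{2D}3/h\le12D^3/h$. A remaining sequence is paired if $k\le2D$, and has $N\ge D$ otherwise. ∎

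Let $A^{(d)}$ be $A_{2d}$ with all unpaired entries set to zero. For $R\subseteq[2d]$, write $M_R$ for its flattening. A subject is *split* if exactly one of its two slots lies in $R$. Let $M_{R,\ell}$ retain the entries of $M_R$ with exactly $\ell$ split subjects.

Let $\theta_{R,\ell}$ be the probability that a uniform perfect matching of $[2d]$ has exactly $\ell$ pairs crossing $R$. Then

$$
\|M_{R,\ell}\|_F^2=\theta_{R,\ell}(2d)!\,u_d,
\qquad
\sum_R\theta_{R,\ell}=2^d\binom d\ell . \tag{B.1}
$$

The first identity follows from symmetry in the slots. For the second, fix a matching and choose its $\ell$ split pairs. Each of the $d$ pairs then has two possible placements relative to $R$.

**Lemma B.3.** Let $D\le h$. Suppose the numbers $a_d\ge0$ satisfy

$$
\|M_{R,0}\|^2\le\theta_{R,0}(2d)!\,a_d\qquad\text{for all }d\le D\text{ and }R\subseteq[2d].
$$

Put $a=\sum_{d\le D}2^{-d}a_d$ and $\varepsilon_D=\sum_{\ell=1}^D\binom D\ell\binom h\ell^{-1/3}$. Then

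$$
S_D^2\le a^{1/3}S_D^{2/3}+\varepsilon_DS_D, \tag{B.2}
$$

and hence $S_D\le a^{1/4}+\varepsilon_D$.

*Proof.* For a nonzero entry of $M_R$, the set of split subjects can be read from either the row index or the column index. Thus $M_R$ is block diagonal, with blocks indexed by this set. By invariance under subject permutations, the $\binom h\ell$ blocks with $\ell$ split subjects have equal Frobenius norms. Hence

$$
\|M_{R,\ell}\|^2\le\binom h\ell^{-1}\|M_{R,\ell}\|_F^2 .
$$

The block structure gives $\|M_R\|_3^2\le\sum_\ell\|M_{R,\ell}\|_3^2$, and every matrix satisfies $\|M\|_3^2\le\|M\|^{2/3}\|M\|_F^{4/3}$. Use the hypothesis for $\ell=0$ and the last display for $\ell\ge1$. With (B.1), this gives

$$
\frac1{(2d)!}\sum_R\|M_R\|_3^2\le2^d\big(a_d^{1/3}u_d^{2/3}+\varepsilon_Du_d\big).
$$

Let $F$ be the polynomial with coefficients $2^{-d}A^{(d)}$ at orders $2d\le2D$, and no other coefficients. Then $\mathbb E\langle\phi,F\rangle=S_D$. Since $\phi$ is positive semidefinite with trace at most one, $S_D\le\mathbb E\|F\|\le\|F\|_{L^3}$. Lemma A.1 yields

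$$
S_D^2\le\sum_{d\le D}2^{-d}\big(a_d^{1/3}u_d^{2/3}+\varepsilon_Du_d\big),
$$

and Hölder's inequality proves (B.2).

Finally, if $S_D>a^{1/4}+\varepsilon_D$, then $S_D^2-\varepsilon_DS_D>a^{1/4}S_D\ge a^{1/3}S_D^{2/3}$. This contradicts (B.2). ∎

We will take $D\le\lceil\log_2h\rceil$. The $\ell$th term of $\varepsilon_D$ is at most $(eDh^{-1/3})^\ell$. Thus, for $h$ above a universal constant,

$$
\varepsilon_D+12D^3/h\le Cr_h . \tag{B.3}
$$

For smaller $h$, the upper bounds in Section 3 hold by enlarging $C$.

## Appendix C: Proofs of the Main Results

Write $X=Z\Sigma^{1/2}$ and $\phi(Z)=f(Z\Sigma^{1/2})$. Appendix B applies to $\phi$, and $\mathcal A(\hat v)=\mathbb E\langle\phi_1,\phi_2\rangle$.

### C.1 Proof of Theorem 3.1

*Lower bound.* Average a pointer over orthogonal transformations of the subjects and over gene signs. The result $\bar\pi$ is a pointer with the same expectations. Return the first basis vector of gene $g$ with probability $\bar\pi_g(X)$, and zero with the remaining probability. This estimator is label-blind, and Lemma B.1 gives $\mathcal A\ge\sum_g(\mathbb E\pi_g)^2$. Take the supremum over $\pi$.

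*Blocks indexed by genes.* Gene sign changes commute with $\Sigma^{1/2}$. By Condition 2.1(b), each gene therefore occurs an even number of times among $i,j,c_1,\dots,c_{2d}$ in a nonzero coefficient.

It follows that $M_{R,0}$ is block diagonal. Its blocks $M_{R,0}^U$ are indexed by the set $U$ of genes that occur an odd number of times among $i$ and $(c_u)_{u\in R}$. When no subject is split, $|R|$ is even. Every nonzero block thus has $|U|$ odd, and

$$
1\le|U|\le2d+1,\qquad \|M_{R,0}\|\le\max_U\|M_{R,0}^U\|_F . \tag{C.1}
$$

*Constructing a pointer.* We show that a block of large norm makes a gene recognizable. Let $\sigma$ be uniform on $\{\pm1\}^{h\times G}$. Let $\sigma\circ X$ multiply the entries of subject $s$ in gene $g$ by $\sigma_{sg}$. For $W\subseteq[h]\times[G]$, define

$$
f_W(X)=\mathbb E_\sigma\Big[f(\sigma\circ X)\prod_{(s,g)\in W}\sigma_{sg}\Big].
$$

Parseval's identity gives $\sum_W\|f_W(X)\|_F^2\le1$ for every $X$. Say that $(i,W)$ *touches* $g$ if $i\in I_g$ or $W$ meets $[h]\times\{g\}$. For fixed $d$, set

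$$
\pi_g(X)=\frac1{2d+1}\sum_{|W|\le2d}\ \sum_{i,j}f_W(X)_{ij}^2\,\mathbf 1\{(i,W)\text{ touches }g\}.
$$

Each $(i,W)$ in the sum touches at most $2d+1$ genes, so $\sum_g\pi_g\le1$. The construction does not involve $\Sigma$, and it is permutation equivariant by Condition 2.1(b). Hence $\pi$ is a pointer and $\mathbb E\pi_g\le\iota$.

*Bounding a block.* Let $W(\mathbf e)$ be the set of subject–gene pairs occurring an odd number of times in $\mathbf e$. Since $\Sigma$ is block diagonal, $\sigma\circ X=(\sigma\circ Z)\Sigma^{1/2}$. Therefore $f_W(Z\Sigma^{1/2})$ is exactly the part of the Hermite expansion of $\phi$ with $W(\mathbf e)=W$. In particular,

$$
\mu\{k=2d,\ \mathbf e\text{ paired},\ (i,W(\mathbf e))\text{ touches }g\}\le(2d+1)\,\mathbb E\pi_g\le(2d+1)\iota . \tag{C.2}
$$

Fix $g\in U$ and consider a nonzero entry of $M_{R,0}^U$. If $i\notin I_g$, then an odd number of slots in $R$ belong to gene $g$. These slots come from unsplit subjects, so some subject has exactly one of its two slots in $g$. In either case, $(i,W(\mathbf e))$ touches $g$.

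The event in (C.2) is invariant under slot permutations. Requiring in addition that no subject be split by $R$ therefore multiplies its mass by $\theta_{R,0}$. Thus

$$
\|M_{R,0}^U\|_F^2\le\theta_{R,0}(2d)!\,(2d+1)\iota .
$$

*Conclusion.* By (C.1), Lemma B.3 applies with $a_d=(2d+1)\iota$. Since $\sum_{d\ge0}2^{-d}(2d+1)=6$, we obtain $S_D\le(6\iota)^{1/4}+\varepsilon_D$. Take $D=\lceil\log_2h\rceil$ and combine this with Lemmas B.1 and B.2 and (B.3). The asserted equivalence follows from (2.1). ∎

### C.2 Proof of Theorem 3.2

(a) We may assume $m\ge2$. Take $D=\min\{\lceil\log_2h\rceil,\lfloor m/2\rfloor-1\}$, and divide the genes into classes according to $(p_g,\Omega_g)$.

For $d\le D$, a set $U$ in (C.1) has $1\le|U|<m$. It therefore meets some class in a nonempty proper subset, and permutations of that class carry $U$ to at least $m$ different sets. These permutations commute with $\Sigma^{1/2}$, so the corresponding blocks have equal Frobenius norms.

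By (B.1), Lemma B.3 applies with $a_d=u_d/m$. Then $a=S_D/m$, and (B.2) gives $S_D\le m^{-1/3}+\varepsilon_D$. Since $2^{-D}\le h^{-1}+Cm^{-1/3}$, the claim follows from Lemmas B.1 and B.2 and (B.3).

(b) Scale the first coordinates to have variance one. Put $L=\log(4G)$ and $x=2\sqrt{hL}+2L$, so that $x\sim2\sqrt{hL}$. Lemma 1 of Laurent and Massart (2000) gives

$$
\mathbb P(\chi_h^2>h+x)\le e^{-L}=\frac1{4G}.
$$

Condition on subsamples whose intersection size $b$ satisfies $|b/h-1/2|\le h^{-1/4}$. This event has probability tending to one. Both subsamples select $g$ if its sum of squares exceeds $h+x$ on both, while no other gene's does on either. These events are disjoint across $g$. By independence of the genes and a union bound, the conditional probability of agreement is at least

$$
\frac G2\;\mathbb P(\chi_b^2>b+2x/3)\;\mathbb P(\chi_{h-b}^2>h-b+x/3)^2 .
$$

Cramér's moderate deviation theorem (Petrov, 1975, Chapter VIII) gives

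$$
\log\mathbb P(\chi_k^2>k+y)\sim-\frac{y^2}{4k}\qquad\text{when }\sqrt k\ll y\ll k .
$$

The preceding lower bound is therefore

$$
\frac G2\exp\{-(8/9+4/9+o(1))L\}=G^{-1/3-o(1)}.
$$

For this estimator, $\mathcal A$ equals the probability of agreement. If $n\ge G$, then $r_h\le CG^{-1/3}\log G$, and part (a) supplies the matching upper bound. ∎

### C.3 Proof of Corollary 3.1

If $\Sigma=I$, then Theorem 3.2(a), (2.1), Markov's inequality and a union bound give $\mathbb P(\texttt{align}^*\ge t)\le K\epsilon/t^2$.

For (a), write the data of gene $g$ as $Z_gR_g$, where $\Omega_g=R_g^\top R_g$ and $R_g$ is upper triangular with positive diagonal. On every subsample, Gram–Schmidt gives the same output for $Z_gR_g$ as for $Z_g$. Whitening also preserves Condition 2.1. The claim thus reduces to $\Sigma=I$.

For (b), the likelihood ratio against $\Sigma=I$ has second moment

$$
\det(I-\Delta^2)^{-n/2}\le\exp(2n\|\Delta\|_F^2/3).
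$$

Apply the Cauchy–Schwarz inequality. ∎

### C.4 Proof of Theorem 3.3

Partition $\phi$ into a signal block, two cross blocks and a null block $\phi'$. By Jensen's inequality, their expected squared Frobenius norms are at most $\mathbb Es^2$, $\mathbb Es\nu$ each, and $\mathbb E\nu^2$. Changing the signs of all null genes shows that the cross blocks have mean zero. Applying Lemma B.1 to each block gives

$$
\mathcal A(\hat v)\le\mathbb Es^2+2\rho\,\mathbb Es\nu+\rho^2\,\mathbb E\nu^2+\mu'\{N\le1\},
$$

where $\mu'$ is the measure associated with $\phi'$.

Now apply Appendix B to $\phi'$. By the first claim of Lemma B.2,

$$
\mu'\{N\le1\}\le u_0+u_1+9/h\le2S_1+9/h .
$$

For $d\le1$, the only sets $R$ with $\theta_{R,0}>0$ are $\varnothing$ and $[2d]$. Both have $\theta_{R,0}=1$, and their flattenings are transposes of each other.

Let $M=M_{\varnothing,0}$. The matrix $MM^\top$ commutes with the sign change of each null gene, so it is block diagonal by gene. Bounding each block by its trace,

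$$
\frac{\|M\|^2}{(2d)!}\le\max_{g\in\mathcal N}\mathbb E\|\phi'_{I_g,\cdot}\|_F^2\le\max_{g\in\mathcal N}\mathbb E\|\hat v_{I_g}\|^2\le\iota_0 .
$$

The last step holds because $\pi_g(X)=\mathbb E[\|\hat v_{I_g}\|^2\mid X]$ is a pointer. Lemma B.3 with $D=1$ now gives $S_1\le(3\iota_0/2)^{1/4}+h^{-1/3}$, which completes the proof. ∎
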